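# Order-Optimal Variance Reduction in Count-Sketch via Control Variates Across Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Count-Sketch estimates the frequency of an item from one counter in each of its $t$ rows of width $k$. Pratap and Kulkarni [2021] lowered the variance of a single row with a control variate computed from the hash functions. We ask whether the rows can serve as control variates for one another, and whether this changes the *order* of the variance. We answer both questions for fully random hash functions, fixed $t$ and large $k$. With two rows, a closed-form unbiased estimator has variance at most $6\|\mathbf f\|_1^2/k^{3/2}$, where $\mathbf f$ is the frequency vector. The usual estimator has worst-case variance of order $\|\mathbf f\|_1^2/k$. For general $t$, one unbiased estimator has variance $O(\|\mathbf f\|_p^2\,k^{-\rho(t,p)})$ for every $0<p\le 2$, with an explicit exponent $\rho$. This is polynomially below the worst case of the median whenever $t\ge2$ and $2/p>\lceil t/2\rceil$. If the universe has at least $k^{t+4}$ items, no estimator, biased or not, has a better exponent. Under the same assumptions we determine the optimal worst-case failure probability up to a constant factor. The sketch and its updates are unchanged.

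## 1 INTRODUCTION

Frequency estimation is a basic task on data streams that are too large to store. A stream over the universe $[n]$ defines a frequency vector $\mathbf f=\langle f_1,\dots,f_n\rangle$, and a small summary must estimate $f_a$ for a query item $a$. Count-Min-Sketch [Cormode and Muthukrishnan, 2005] and Count-Sketch [Charikar et al., 2004] are the standard summaries. Count-Sketch keeps $t$ rows of $k$ counters. Each row gives an unbiased estimate $X_i$ of $f_a$, and the usual answer is the median of $X_1,\dots,X_t$. An update touches every row, so implementations often keep $t$ small.

Pratap and Kulkarni [2021] correct a single row with a control variate, namely the sketch of the all-ones vector. They leave open the choice of the best control variate, and they suggest combining corrected rows by a median. However, several rows offer a source of control variates that one row does not. All rows summarise the same stream, so a statistic of one row minus the same statistic of another has mean zero. In this work we determine, up to constant factors, how much worst-case variance this information can remove.

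### 1.1 OUR APPROACH – ROWS AS CONTROL VARIATES FOR ONE ANOTHER

The control variate method [Lavenberg and Welch, 1981] adds to an unbiased estimate an observable, correlated quantity of mean zero. Take two rows, and let $R_i$ be the sum of the absolute values of the counters of row $i$ that do *not* contain $a$. Then $\mathbb E[R_1-R_2]=0$.

Suppose a large item collides with $a$ in row 2 only. Its mass is then counted in $R_1$ and missing from $R_2$. So $R_1-R_2$ indicates which row is wrong, and by how much. This suggests the estimator

$$
\hat f_a=\operatorname{median}\Big\{X_1,\ X_2,\ \frac{X_1+X_2}{2}+\frac{\operatorname{sgn}(X_1-X_2)}{2}\,(R_1-R_2)\Big\}.\tag{1}
$$

The indication is blurred when two other items collide with each other. With $s$ large items, a collision with $a$ has probability about $s/k$, and a collision elsewhere in the row has probability about $s^2/k$. The competition between these two probabilities produces all the exponents below.

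### 1.2 OUR RESULTS

Throughout, the hash functions are fully random and frequencies are arbitrary real numbers. We write $\mathbf f_{-a}$ for $\mathbf f$ without its $a$-th entry. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on $t$, and on $p$ where it appears. "Large $k$" means $k\ge k_0(t)$.

**Theorem 1.** *For $t=2$ and every $k$, the estimator (1) is unbiased and*
$$\operatorname{Var}(\hat f_a)\le \frac{6\,\|\mathbf f_{-a}\|_1^2}{k^{3/2}}.$$

For general $t$, we measure the effective number of items that can cause an error of size $\delta$ by
$$s(\delta)=\sum_{j\ne a}\min\{1,f_j^2/\delta^2\}\le \|\mathbf f_{-a}\|_2^2/\delta^2 .$$
For $s\ge0$ put $\varepsilon=\min\{1,s/k\}$ and $\gamma=\min\{1,\varepsilon\max\{1,s\}\}$, and define
$$\Pi(s)=\max_{0\le r\le t}\ \min\{\varepsilon^r,\ \varepsilon^{t-r}\gamma^r\}.\tag{2}$$
Here and below $r$ is an integer. For $1\le s\le k$ we have $\varepsilon=s/k$ and $\gamma=\min\{1,s^2/k\}$.

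**Theorem 2.** *For every $t$, large $k$ and $\delta>0$, there is an unbiased estimator $\hat f_a^{\,\delta}$ such that, for every $\mathbf f$,*
$$\Pr\big[|\hat f_a^{\,\delta}-f_a|>\delta\big]\lesssim \Pi(s(\delta)).$$

**Theorem 3.** *For every $t$ and large $k$, there is one unbiased estimator $\hat f_a$ such that, for every $\mathbf f$ and every $0<p\le2$,*
$$\operatorname{Var}(\hat f_a)\lesssim \frac{\|\mathbf f_{-a}\|_p^2}{k^{\rho(t,p)}},\qquad 
\rho(t,p)=\min\Big\{\frac2p,\ \min_{t/2\le r\le t}\frac{r^2+\frac2p(t-r)}{t}\Big\}.$$

**Theorem 4.** *Let $k$ be large and $n\ge k^{t+4}$. Consider any estimator, possibly biased or randomised, that is given the counters, the hash functions and the multiset of frequencies.*

1. *For every integer $1\le s\le k/4$, there is a stream of $s+1$ distinct items, each occurring once, on which $\Pr[|\hat f_a-f_a|\ge\frac12]\gtrsim\Pi(s)$.*
2. *For every $0<p\le2$, there is a nonempty stream on which $\mathbb E(\hat f_a-f_a)^2\gtrsim\|\mathbf f\|_p^2\,k^{-\rho(t,p)}$.*
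3. *If the estimator reads only the $t$ counters that contain $a$, there is a stream of two distinct items, each occurring once, on which $\Pr[|\hat f_a-f_a|\ge\frac12]\gtrsim k^{-\lceil t/2\rceil}$.*

**Comment on the variance reduction:** Theorem 4(3) applies to the median. It also applies to every rule for combining the corrected rows of Pratap and Kulkarni [2021], since their correction uses only $X_i$, the hash functions and the stream length. None of these estimators has a variance exponent above $\lceil t/2\rceil$.

In contrast, the $r$-th term of $\rho$ is a weighted average of $r$ and $2/p$. Hence $\rho>\lceil t/2\rceil$ exactly when $t\ge2$ and $2/p>\lceil t/2\rceil$.

| Number of rows $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Limit $\lceil t/2\rceil$ for the median | 1 | 1 | 2 | 2 | 3 | 3 | 4 |
| Optimal exponent, $p=1$ | 1 | **3/2** | 2 | 2 | 2 | 2 | 2 |
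| Optimal exponent, $p=1/2$ | 1 | **2** | **8/3** | **3** | **17/5** | **7/2** | 4 |

**Comment on the failure probability:** The classical analysis of the median gives failure probability $O((s/k)^{\lceil t/2\rceil})$, where $s=s(\delta)$. This equals $\Pi(s)$ in order for $\sqrt k\le s\le k$, and it is improved below that range. For $t/2\le r\le t$ we have $\Pi(k^{1-r/t})=k^{-r^2/t}$. In particular, for bounded $s$ the failure probability is $O(k^{-t})$, for which the median needs $2t-1$ rows.

**Comment on the overhead:** No extra counters are kept. The estimators of Theorems 1 and 2 need one sum per row. These sums take $O(tk)$ time and can be shared by all queries, after which a query takes $O(t\log t)$ time. Theorem 3 repeats this at dyadic values of $\delta$. Stopping at a smallest value $\delta_0$ keeps it unbiased and adds $O(\delta_0^2)$ to the variance bound.

The all-ones control variate can be used as well. For any $\lambda$ that does not depend on the hash functions, we can form the sketch of $\mathbf f-\lambda\mathbf 1$ by linearity, apply our estimator, and add $\lambda$. The bounds then hold with $\mathbf f-\lambda\mathbf 1$ in place of $\mathbf f$.

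**Known results:** The closest work is that of Larsen et al. [2021]. They prove that the median of three rows has variance at most $\min\{3\|\mathbf f\|_1^2/k^2,\|\mathbf f\|_2^2/k\}$, observe that the first bound fails for one row, and bound higher moments for any odd number of rows. Minton and Price [2014], also with fully random hashing, bound the failure probability of the median and prove optimality up to a constant in the exponent. Our results concern that constant, for errors well above the typical noise in a counter.

Chen and Zhang [2017] remove a common offset from the frequencies. Ting [2018] uses the counters that do not contain $a$ to learn the *distribution* of the noise. We use those counters to detect the *realised* noise in each row. Control variates for other sketches are studied by Pratap et al. [2022] and Kang et al. [2026]. To our knowledge, the optimal exponents over all estimators were not known, including the exponent $3/2$ for two rows.

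Our proofs use the Efron–Stein inequality, the exponential martingale argument of Freedman [1975], the intersection of confidence intervals [Lepski, 1990; Goldenshluger and Nemirovski, 1997], and Le Cam's two-point method.

**Organisation of the paper:** Section 2 fixes notation and records elementary facts. Section 3 proves Theorems 1–4. Section 4 concludes with open questions.

## 2 BACKGROUND

**Notations:** We write $X_{(1)}\le\dots\le X_{(t)}$ for the sorted row estimates, $\psi(x)=\min\{1,x^2\}$, and $\beta=2/p\ge1$.

**Fact 5** (Efron–Stein; Boucheron et al. [2013], Theorem 3.1). *Let $T$ be a square-integrable function of independent random variables. For each $j$, let $T_{-j}$ be any square-integrable function of all the variables except the $j$-th. Then $\operatorname{Var}(T)\le\sum_j\mathbb E(T-T_{-j})^2$.*

### 2.1 REVISITING COUNT-SKETCH

All values $h_i(j)\in[k]$ and $g_i(j)\in\{-1,+1\}$, for $i\in[t]$ and $j\in[n]$, are independent and uniform. The counters and the row estimates are
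$$C[i][b]=\sum_{j:\,h_i(j)=b}g_i(j)f_j,\qquad X_i=g_i(a)\,C[i][h_i(a)].$$
Let $y_i\in\mathbb R^k$ be row $i$ of the sketch of $\mathbf f_{-a}$. It is independent of $(h_i(a),g_i(a))$, and it agrees with $C[i]$ outside position $h_i(a)$. The error of row $i$ is
$$e_i=X_i-f_a=g_i(a)\,y_i[h_i(a)].\tag{3}$$
The rows are independent, and $\mathbb E e_i^2=\|\mathbf f_{-a}\|_2^2/k$.

**Lemma 6.** *Suppose an estimator depends only on $X_1,\dots,X_t$ and on the absolute values of the other counters, and takes values in $[X_{(1)},X_{(t)}]$. Suppose also that adding a constant to all $X_i$ adds it to the estimate, and negating all $X_i$ negates the estimate. Then the estimator is unbiased.*

*Proof.* The error is the same function evaluated at $e_1,\dots,e_t$, and it is bounded. Negating all the signs $g_i(a)$ preserves the distribution of the hash functions. It leaves the other counters unchanged and negates every $e_i$. So the error is symmetric about zero. □

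Every estimator in this paper satisfies these conditions by inspection. Each therefore equals the mean of the $X_i$ plus an observable control variate of mean zero.

### 2.2 THE FUNCTION Π

Write $A_r=\varepsilon^r$ and $B_r=\varepsilon^{t-r}\gamma^r$. Since $\varepsilon\le\gamma\le1$, the sequence $B_r$ is nondecreasing. For $1\le s\le k$,
$$B_r/A_r=\min\{s^t/k^{t-r},\ \varepsilon^{t-2r}\}.\tag{4}$$
The term $r=0$ in (2) gives $\Pi(s)\ge\varepsilon^t$, with equality for $s\le1$. Also, multiplying $s$ by a constant changes $\Pi(s)$ by at most a constant factor.

**Lemma 7.** *For all $s\ge1$ we have $\Pi(s)\le s^\beta k^{-\rho(t,p)}$. Equality holds for some $s^*\in[1,k]$.*

*Proof.* For $s\ge k$, use $\Pi=1$ and $\rho\le\beta$. Now let $1\le s\le k$. If $r<t/2$, then $B_r\le\min\{A_{t-r},B_{t-r}\}$, so only the terms with $r\ge t/2$ matter in (2).

For such $r$, Equation (4) shows that $\min\{A_r,B_r\}$ equals $s^{t+r}/k^t$ on $[1,k^{1-r/t}]$, and equals $(s/k)^r$ on $[k^{1-r/t},k]$. Hence $s^{-\beta}\min\{A_r,B_r\}$ is maximised at one of the points $1$, $k^{1-r/t}$, $k$. Its values there are $k^{-t}$, $k^{-(r^2+\beta(t-r))/t}$ and $k^{-\beta}$. The largest of these values over all $r$ is $k^{-\rho}$. □

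## 3 ANALYSIS

### 3.1 PROOF OF THEOREM 1

*Proof.* Unbiasedness follows from Lemma 6. Put $M=\|\mathbf f_{-a}\|_1$ and $T_i=\|y_i\|_1=R_i+|e_i|\le M$. By (3),
$$\mathbb E\big[\,|e_i|\ \big|\ y_1,y_2\big]=T_i/k\le M/k.\tag{5}$$

Let $e_0=\operatorname{median}\{e_1,e_2,0\}$. If $e_1>e_2$, the third entry of (1), minus $f_a$, equals
$$\frac{e_1-|e_1|}{2}+\frac{e_2+|e_2|}{2}+\frac{T_1-T_2}{2}=e_0+\frac{T_1-T_2}{2}.$$
The median in (1) projects this number onto $[e_2,e_1]$, an interval that contains $e_0$. The case $e_1<e_2$ is symmetric, and if $e_1=e_2$ the error equals $e_0$. In every case,
$$(\hat f_a-f_a-e_0)^2\le\min\Big\{|e_1-e_2|,\frac{|T_1-T_2|}2\Big\}^2\le\frac{(|e_1|+|e_2|)\,|T_1-T_2|}{2}.\tag{6}$$

We next bound the variance of $T_1$. Fix $j\neq a$. Let $T_{-j}$ be $|f_j|$ plus the $\ell_1$ norm of $y_1$ with item $j$ removed. Let $u$ be the content of counter $h_1(j)$ of $y_1$ after this removal. Then $T_{-j}-T_1=2\min\{|f_j|,|u|\}$ if $g_1(j)f_j$ and $u$ have opposite signs, and $T_{-j}=T_1$ otherwise. Hence
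$$\mathbb E(T_1-T_{-j})^2\le2|f_j|\,\mathbb E|u|\le 2|f_j|M/k.$$
Fact 5 gives $\operatorname{Var}(T_1)\le2M^2/k$, and so $\mathbb E|T_1-T_2|\le2M/\sqrt k$.

By (5) and (6), $\mathbb E(\hat f_a-f_a-e_0)^2\le2M^2/k^{3/2}$. Moreover, $\mathbb Ee_0^2\le\mathbb E|e_1|\,\mathbb E|e_2|\le M^2/k^2$. Minkowski's inequality bounds the variance by $(\sqrt2+1)^2M^2/k^{3/2}\le 6M^2/k^{3/2}$. □

### 3.2 PROOF OF THEOREM 2

We replace the absolute value by a bounded, smooth and almost subadditive function:
$$\phi(x)=1-\exp\big(\eta-\sqrt{x^2+\eta^2}\big),\qquad \eta=\frac1{40t}.$$

> **Algorithm 1: the estimate at scale $\delta$.**
> 1. Compute $R_i=\sum_{b\ne h_i(a)}\phi(C[i][b]/\delta)$ for each row $i$.
> 2. Let $i^*$ be the first index that maximises $R_i$, and put $\hat s=1+R_{i^*}$.
> 3. Let $\hat r$ be the least integer $r>t/2$ with $\hat s\ge k^{1-r/t}$. (The value $r=t$ always qualifies.)
> 4. Output the point $\hat f_a^{\,\delta}$ of $[X_{(t+1-\hat r)},X_{(\hat r)}]$ nearest to $X_{i^*}$.

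The algorithm trusts the row that is missing the least mass. As the sketch becomes more crowded, it confines that row's estimate more tightly around the median.

The output is unbiased by Lemma 6. By scaling we may take $\delta=1$. Write $s=s(1)$, and assume $0<s\le k$, as the other cases are trivial.

**Lemma 8.** *The function $\phi$ is even and increasing in $|x|$. It satisfies $\phi\asymp\psi$, $\phi(x)\le |x|$, $\phi(x)<1$ and $\phi(1)>\frac12$. The function $G(x,u)=\phi(x+u)-\phi(x)-\phi(u)$ satisfies*
$$G(x,u)\le2\eta,\qquad G(x,u)^2\lesssim\psi(x)\psi(u),\qquad |G(x,u)+G(-x,u)|\lesssim\psi(x)\psi(u).$$

*Proof.* The function $\phi_0(x)=1-e^{-|x|}$ is subadditive, and $\phi_0-\eta\le\phi\le\phi_0$. This gives $G\le 2\eta$ and the stated bounds on $\phi$. Since $\phi(0)=0$ and $\phi''(0)>0$, we also have $\phi\asymp\psi$.

Each derivative of $\phi$ is bounded, and $G$ vanishes on both axes. Applying the mean value theorem in each variable of absolute value at most $1$ gives $|G(x,u)|\lesssim\min\{1,|x|\}\min\{1,|u|\}$. The function $G(x,u)+G(-x,u)$ also vanishes on both axes, and it is even in each variable. The same argument with second-order Taylor expansions gives the last bound. □

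Define
$$T_i=\sum_b\phi(y_i[b])=R_i+\phi(e_i),\qquad \mu=\sum_{j\ne a}\phi(f_j)\asymp s.$$
The next lemma shows that $T_i$ stays close to $\mu$. It also shows that upward deviations are much rarer than downward ones, which the optimal exponent requires.

**Lemma 9.** *Let $T=T_i$. There is a constant $K=K(t)$ such that:*

(a) $\mathbb ET^2\lesssim s^2$;

(b) $\mathbb E(T-\mu)^2\lesssim s^2/k+s^4/k^2$;

(c) $\Pr[T>\mu+z]\le\big(Ks(s+z)/(kz)\big)^{z/(2\eta)}$ *for all $z>0$.*

*Proof.* We drop the row index.

(a) At most $s$ items other than $a$ have $|f_j|>1$, and each counter that contains one of them contributes at most $1$ to $T$. Let $x$ be the vector of the remaining frequencies other than $f_a$, and let $y'$ be its sketch in this row. Then $\|x\|_2^2\le s$ and $T\lesssim s+\|y'\|_2^2$. Finally,
$$\mathbb E\|y'\|_2^4=\|x\|_2^4+\frac2k\sum_{j\ne l}x_j^2x_l^2\le3s^2.$$

(b) Insert the items $j\ne a$ one at a time. Let $T^{<j}$ be the value of $T$ just before item $j$ is inserted, and let $u_j$ be the content of counter $h(j)$ at that time. The insertion increases $T$ by $\phi(f_j)+\xi_j$, where $\xi_j=G(g(j)f_j,u_j)$. Thus $T-\mu=\sum_j\xi_j$.

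Write $\mathbb E_j$ for the expectation given the earlier insertions. The counter $h(j)$ is uniform, so $\mathbb E_j\psi(u_j)\lesssim T^{<j}/k$. The sign $g(j)$ is uniform and independent of $u_j$. Lemma 8 therefore gives
$$\xi_j\le2\eta,\qquad \mathbb E_j\xi_j^2+|\mathbb E_j\xi_j|\lesssim\psi(f_j)\,T^{<j}/k.\tag{7}$$
Part (a) applies to each $T^{<j}$, and $\sum_{j\ne a}\psi(f_j)=s$. Hence the martingale $\sum_j(\xi_j-\mathbb E_j\xi_j)$ has second moment $\lesssim s^2/k$. By Minkowski's inequality, the drift $\sum_j\mathbb E_j\xi_j$ has second moment $\lesssim s^4/k^2$.

(c) Let $\lambda>0$ and $L=e^{2\eta\lambda}$. The function $(e^w-1-w)/w^2$ is increasing. So, for $\xi\le2\eta$,
$$e^{\lambda\xi}\le1+\lambda\xi+\frac{L\xi^2}{4\eta^2}.$$
Also $\lambda\le L/(2\eta)$.

Stop the sum $\sum_j\xi_j$ when it first exceeds $z$, and call the stopped sum $S$. At each step up to and including the stopping step, $T^{<j}\le\mu+z\lesssim s+z$. At these steps, (7) gives
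$$\mathbb E_je^{\lambda\xi_j}\le\exp\big(K'L\,\psi(f_j)(s+z)/k\big)$$
for a constant $K'=K'(t)$. Therefore $\mathbb Ee^{\lambda S}\le e^{Lv}$, where $v=K's(s+z)/k$. Markov's inequality gives
$$\Pr[T>\mu+z]\le\Pr[S>z]\le e^{Lv}L^{-z/(2\eta)}.$$
If $v<z$, take $L=z/v$. Since $2\eta\le1$, the bound is at most $(ev/z)^{z/(2\eta)}$. If $v\ge z$, this last bound holds trivially. □

*Proof of Theorem 2.* Call row $i$ *hit* if $|e_i|>\frac1{10}$, *low* if $T_i<\mu-\frac1{10}$, and *high* if $T_i>\mu+\frac1{10}$. By (3), $\Pr[\text{hit}\mid y_i]\lesssim T_i/k$. Lemma 9, with $z=\frac1{10}$ in part (c), gives
$$\Pr[\text{hit}]\lesssim\varepsilon,\qquad \Pr[\text{low}]\lesssim\gamma,\qquad\Pr[\text{high}]\lesssim\gamma^{2t},\qquad \Pr[\text{hit and high}]\lesssim\varepsilon\gamma^{t}.\tag{8}$$
The last bound follows by applying Cauchy–Schwarz to $\mathbb E[T_i\mathbf 1_{\text{high}}]/k$.

**Step 1: the selected row.** Suppose that no row is high, and that some row $l$ is neither hit nor low. Then $R_{i^*}\ge R_l\ge\mu-\frac2{10}$. Hence
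$$\phi(e_{i^*})=T_{i^*}-R_{i^*}\le\tfrac3{10},$$
and so $|e_{i^*}|<1$.

**Step 2: a fixed value of $r$.** Fix $r$ with $t/2<r\le t$, and run the algorithm with $r$ in place of $\hat r$. Suppose its output exceeds $f_a+1$. Then either $X_{(t+1-r)}>f_a+1$, or both $X_{i^*}$ and $X_{(r)}$ exceed $f_a+1$. An output below $f_a-1$ is symmetric. By Step 1, an error larger than $1$ requires one of the following events.

- At least $r$ rows are hit.
- Some $t+1-r$ rows are hit, and some row is high.
- Some $t+1-r$ rows are hit, and each of the other $r-1$ rows is hit or low.

The rows are independent, so by (8) these events have total probability
$$\lesssim\varepsilon^r+\varepsilon^{t+1-r}\gamma^{t}+\varepsilon^{t+1-r}\gamma^{r-1}\lesssim A_r+B_{r-1}.\tag{9}$$

**Step 3: the value of $\hat s$.** Put $\bar s=\max\{1,s\}$. Since $0\le\phi<1$,
$$\max\{1,\max_iT_i\}\le\hat s\le1+\max_iT_i.$$
Lemma 9(c) with $z=s+1$ gives $\Pr[T_i>\mu+s+1]\lesssim\varepsilon^t$. If $s\ge1$, Lemma 9(b) gives
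$$\Pr[T_i<\mu/2]\lesssim 1/k+s^2/k^2\lesssim\varepsilon,$$
so this happens in all rows with probability $\lesssim\varepsilon^t$. Hence there is a constant $K_1=K_1(t)$ such that $\bar s/K_1\le\hat s\le K_1\bar s$, except with probability $\lesssim\varepsilon^t\le\Pi(s)$.

**Step 4: the value of $\hat r$.** The values of $\hat s$ in this range select $\hat r$ from a deterministic set of at most $t$ integers. By (9) and a union bound, it suffices to show that $A_r+B_{r-1}\lesssim\Pi(s)$ for each $r$ in this set.

If $s<1$ and $k>K_1^t$, the only such value is $r=t$. Then $A_t+B_{t-1}=2\varepsilon^t=2\Pi(s)$.

Now let $s\ge1$. We have $r>t/2$ and $s\gtrsim k^{1-r/t}$, so (4) gives $A_r\lesssim B_r$. By minimality of $r$, either $r-1\le t/2$ or $s\lesssim k^{1-(r-1)/t}$. In both cases (4) gives $B_{r-1}\lesssim A_{r-1}$. Therefore
$$A_r+B_{r-1}\lesssim\min\{A_r,B_r\}+\min\{A_{r-1},B_{r-1}\}\le2\Pi(s).\qquad\square$$

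### 3.3 PROOF OF THEOREM 3

In this subsection, $\delta$ and $\delta'$ range over the integer powers of $2$.

> **Algorithm 2: combining the scales.**
> 1. Put $H=[X_{(1)},X_{(t)}]$ and $I_\delta=[\hat f_a^{\,\delta}-\delta,\ \hat f_a^{\,\delta}+\delta]$.
> 2. Put $J_\delta=H\cap\bigcap_{\delta'\ge\delta}I_{\delta'}$.
> 3. Output the midpoint $\hat f_a$ of the intersection of all the nonempty $J_\delta$.

*Proof.* Every $\hat f_a^{\,\delta}$ lies in $H$, so $J_\delta=H$ once $\delta$ exceeds the length of $H$. The $J_\delta$ are nested compact intervals, so the output is well defined. It is unbiased by Lemma 6.

Since $\hat f_a\in H$, its variance is at most $\sum_i\mathbb Ee_i^2=t\|\mathbf f_{-a}\|_2^2/k$. This settles the cases $t=1$ and $p=2$, in which $\rho\le1$. Assume from now on that $t\ge2$ and $p<2$.

Suppose that $f_a\in I_{\delta'}$ for all $\delta'\ge\delta$. The point of $H$ nearest to $f_a$ lies between $f_a$ and each $\hat f_a^{\,\delta'}$, so it belongs to $J_\delta$. Thus $J_\delta$ is nonempty, $\hat f_a\in I_\delta$, and $|\hat f_a-f_a|\le2\delta$. By Theorem 2,
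$$\operatorname{Var}(\hat f_a)\le\sum_\delta16\delta^2\Pr\big[|\hat f_a-f_a|>2\delta\big]\lesssim\sum_\delta\delta^2\sum_{\delta'\ge\delta}\Pi(s(\delta'))\lesssim\sum_\delta\delta^2\,\Pi(s(\delta)).$$

We split the last sum in two. If $s(\delta)<1$, then $s(\delta)=\|\mathbf f_{-a}\|_2^2/\delta^2$ and $\Pi(s(\delta))=(s(\delta)/k)^t$. Since $t\ge2$, these terms form a convergent geometric series. Their sum is
$$\lesssim\|\mathbf f_{-a}\|_2^2\,k^{-t}\le\|\mathbf f_{-a}\|_p^2\,k^{-\rho}.$$

By Lemma 7 and $\beta\ge1$, the terms with $s(\delta)\ge1$ sum to at most
$$k^{-\rho}\sum_\delta\big(\delta^ps(\delta)\big)^\beta\le k^{-\rho}\Big(\sum_{j\ne a}\sum_\delta\delta^p\min\{1,f_j^2/\delta^2\}\Big)^\beta\lesssim k^{-\rho}\|\mathbf f_{-a}\|_p^2.$$
The last step holds because, for $0<p<2$, the inner sum consists of two geometric series with total $\lesssim|f_j|^p$. □

### 3.4 PROOF OF THEOREM 4

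Fix an integer $1\le s\le k/4$. Choose $s+1$ disjoint blocks of $[n]\setminus\{a\}$, each of size $k^{t+3}$. Draw one item $j_l$ uniformly from block $l$, independently of everything else. We compare two streams, in which each listed item occurs once:
$$\sigma=\{a,j_1,\dots,j_s\},\qquad\sigma'=\{j_1,\dots,j_s,j_{s+1}\}.$$
They have the same multiset of frequencies. In the first $f_a=1$, and in the second $f_a=0$.

**Reduction to independent rows.** The *signature* of an item $j$ is $(h_i(j),g_i(j))_{i\le t}$. Call the hash functions *balanced* if, in every block, each of the $(2k)^t$ signatures occurs with relative frequency at least $(1-1/k)(2k)^{-t}$. By the Chernoff bound, this fails with probability at most $k(2k)^t\exp(-k/2^{t+1})$. This is at most $\frac12$ for large $k$.

Fix balanced hash functions. Relabel the counters and signs in each row so that $h_i(a)=1$ and $g_i(a)=+1$. The joint law of the signatures of $j_1,\dots,j_{s+1}$ is pointwise at least $(1-1/k)^{s+1}\ge\frac12$ times the uniform law.

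Under the uniform law the rows are independent, and each has the following description. Throw balls independently and uniformly into the $2k$ cells $(b,\pm)$. Counter $b$ is the number of balls in $(b,+)$ minus the number in $(b,-)$.

- Let $P$ be the law of a row with $s$ balls, after adding $1$ to counter 1 for the item $a$.
- Let $P'$ be the law of a row with $s+1$ balls.

The laws of the table under $\sigma$ and $\sigma'$ are then at least $\frac12P^{\otimes t}$ and $\frac12P'^{\otimes t}$, respectively. No estimate is at distance less than $\frac12$ from both $0$ and $1$. So the two error probabilities sum to at least $\Omega/2$, where
$$\Omega=\sum_{C}\min\{P^{\otimes t}(C),\,P'^{\otimes t}(C)\}.$$
Average over the hash functions and over the choice of items. It follows that some fixed stream has error probability at least $\Omega/8$.

**Lemma 10.** *There are measures $Q_0,Q_1\le P$, of total mass at least $3/4$ and $\varepsilon/6$ respectively, such that*
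$$P'\ge\frac\varepsilon2\,Q_0,\qquad P'\ge\frac{\gamma}{6\varepsilon}\,Q_1.$$

*Proof.* An array $N$ of cell counts for $s$ balls has probability $s!\,(2k)^{-s}/\prod_cN_c!$, where $c$ ranges over the cells.

Let $Q_0$ be the part of $P$ arising from arrays with no ball in counter 1. Its mass is $(1-1/k)^s\ge3/4$. Adding a ball to cell $(1,+)$ maps these arrays injectively to arrays of $s+1$ balls. The new ball takes the place of $a$, so the row is unchanged. The probability is multiplied by $(s+1)/(2k)\ge\varepsilon/2$.

Call a counter *cancelled* if it holds exactly one ball of each sign. Let $Q_1$ be the part of $P$ arising from arrays with two properties:

- counter 1 holds exactly one ball, and this ball is negative;
- at most $s^2/k$ counters are cancelled.

The first property has probability $\frac{s}{2k}(1-1/k)^{s-1}\ge3\varepsilon/8$. Given it, the expected number of cancelled counters is at most $\binom{s-1}{2}/(2(k-1))\le s^2/(2k)$. By Markov's inequality, the mass of $Q_1$ is at least $3\varepsilon/16\ge\varepsilon/6$.

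In such an array, the negative ball cancels $a$. Remove this ball, and put one ball of each sign into an empty counter $b\ne1$. The resulting array has $s+1$ balls and produces the same row. Its probability is $(s+1)/(2k)$ times the original probability.

There are at least $k-s\ge3k/4$ choices of $b$. Each resulting array arises at most $1+s^2/k$ times, because $b$ must be one of its cancelled counters. Hence
$$P'\ge\frac{3k}{4}\cdot\frac{s+1}{2k}\cdot\frac{Q_1}{1+s^2/k}\ge\frac{\min\{s,k/s\}}{6}\,Q_1=\frac{\gamma}{6\varepsilon}\,Q_1.\qquad\square$$

*Proof of Theorem 4.* (1) For $0\le r\le t$, the measure $Q=Q_1^{\otimes r}\otimes Q_0^{\otimes(t-r)}$ has mass $\gtrsim\varepsilon^r$. By Lemma 10,
$$P^{\otimes t}\ge Q,\qquad P'^{\otimes t}\gtrsim(\gamma/\varepsilon)^r\varepsilon^{t-r}\,Q.$$
So $\Omega\gtrsim\min\{\varepsilon^r,\varepsilon^{t-r}\gamma^r\}$. Maximising over $r$ gives $\Omega\gtrsim\Pi(s)$.

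(2) Take $s=\lceil s^*/8\rceil$, with $s^*$ from Lemma 7. Both streams have $\|\mathbf f\|_p^2=(s+1)^\beta$. By part (1), on some stream the mean squared error is
$$\gtrsim\Pi(s)\gtrsim\Pi(s^*)=(s^*)^\beta k^{-\rho}\gtrsim\|\mathbf f\|_p^2\,k^{-\rho}.$$

(3) Take $s=1$, and apply the same reduction to the law of $(X_1,\dots,X_t)$ alone.

- Under $P$, counter 1 equals $0$ with probability $1/(2k)$, and equals $1$ with probability $1-1/k$.
- Under $P'$, it equals $0$ with probability at least $(1-1/k)^2$, and equals $1$ with probability $(1-1/k)/k$.

The outcome consisting of $\lceil t/2\rceil$ zeros followed by $\lfloor t/2\rfloor$ ones therefore has probability $\gtrsim k^{-\lceil t/2\rceil}$ under both product laws. This bounds their overlap from below. □

## 4 CONCLUSION

We have used the rows of Count-Sketch as control variates for one another. For fully random hashing, a fixed number of rows and a large universe, this attains the optimal order of the worst-case variance for every $\ell_p$ norm with $0<p\le2$. It also attains the optimal order of the worst-case failure probability. The improvement requires reading counters that do not contain the query item, and control variates computed from the hash functions alone cannot provide it.

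Three questions remain open.

1. Our upper bounds assume fully random hash functions. How much independence do they need?
2. Our lower bounds assume $n\ge k^{t+4}$. In a smaller universe an estimator can list the items that collide with $a$, as the control variate of Pratap and Kulkarni [2021] does. How does the optimal exponent depend on $n$?
3. We have not optimised the dependence on $t$, and we report no experiments. What is the optimal failure probability when $t$ grows with $k$, and at which widths does the improvement appear on real data?

## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1):3–15, 2004.

J. Chen and Q. Zhang. Bias-aware sketches. *Proceedings of the VLDB Endowment*, 10(9), 2017.

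G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6(2):135–170, 1997.

K. Kang, K. Wang, D. Zhang, R. Pratap, B. D. Verma, and B. H. W. Wong. It's all in the (exponential) family: an equivalence between maximum likelihood estimation and control variates for sketching algorithms. arXiv:2601.22378, 2026.

K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. In *ICML*, 2021.

S. Lavenberg and P. Welch. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Science*, 27:322–335, 1981.

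O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1990.

G. T. Minton and E. Price. Improved concentration bounds for Count-Sketch. In *SODA*, 2014.

R. Pratap and R. Kulkarni. Variance reduction in frequency estimators via control variates method. In *UAI*, PMLR 161:183–193, 2021.

R. Pratap, B. D. Verma, and R. Kulkarni. Improving Tug-of-War sketch using control-variates method. arXiv:2203.02432, 2022.

D. Ting. Count-Min: optimal estimation and tight error bounds using empirical error distributions. In *KDD*, 2018.
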